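# A SUPERPOLYNOMIAL ORACLE LOWER BOUND FOR CONVEXITY HIDDEN BY A COORDINATEWISE CHANGE OF VARIABLES

Claude

*Autonomous unpublished manuscript*

**Abstract**

A convex function of $n$ variables can be minimized to accuracy $\varepsilon$ with a number of linearizations polynomial in $n$ and $\log(1/\varepsilon)$. We show that this fails for functions $F(\varphi_1(x_1),\dots,\varphi_n(x_n))$, where the convex function $F$ and the increasing functions $\varphi_\alpha$ are all unknown. To obtain polynomially many correct digits, every method, randomized or not, needs $n^{\Omega(\log n/\log\log n)}$ queries. This holds even if the data are smooth, each $\varphi_\alpha$ is exponentially close to the identity in $C^2$, and each query returns all derivatives.

The bound is nearly attained: for the same class and accuracy, $n^{O(\log n)}$ gradients suffice.

## 1. Introduction

We consider the problem (MP):

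"Given $X=[-1,1]^n$, $f:X\to R$ and $\varepsilon>0$, find $\bar x\in X$ such that $f(\bar x)\le\min_X f+\varepsilon$."

Humes [8] studied a method that keeps a single linearization of a concave function at each iteration. He showed that it reaches the global minimum of the capacity assignment problem. He also observed that his condition for this amounts to convexity of the cost once each capacity is replaced by the delay of its channel. That change of variables acts on each coordinate separately, and the method never performs it.

This suggests a general question. If a problem is convex after an unknown change of scale on each axis, can it be solved from linearizations as efficiently as a convex problem?

The property is now called *hidden convexity*. Chen, He, Hu and Ye [2] treat coordinatewise changes that arise in revenue management. General changes are treated by Fatkhullin, He and Hu [4], by Fatkhullin, He, Lan and Wolf [5], and in [14]. Without a strong convexity assumption, their bounds are powers of $1/\varepsilon$.

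If the change is known, cutting planes need only $O(n\log(n/\varepsilon))$ queries [13]. Polynomial dependence on $\log(1/\varepsilon)$ also holds for star-convex functions [10], and its extension to a known Riemannian geometry is discussed in [3]. We know of no published superpolynomial lower bound for coordinatewise changes.

Throughout, $|\cdot|$ is the Euclidean norm, $\log$ is to base 2, and $L=\log(1/\varepsilon)$.

**Definition 1.1)** The class $\mathcal S_n$ consists of the functions $f(x)=F(\varphi(x))$ on $X$, with $\varphi(x)=(\varphi_1(x_1),\dots,\varphi_n(x_n))$, such that

(i) each $\varphi_\alpha$ is $C^2$, with $1/2\le\varphi_\alpha'\le2$ and $|\varphi_\alpha''|\le1$;

(ii) $F$ is $C^2$ and convex on the box $\varphi(X)$, and $\|\nabla^2f\|\le1$;

(iii) $f(x)\le f(0)$ implies $|x|\le1/2$.

A *query* at $x\in X$ returns $f(x)$ and all existing derivatives of $f$ at $x$. We write $N(n,\varepsilon)$ for the least number of queries with which some randomized method solves (MP), for each $f\in\mathcal S_n$, with probability at least $1/2$. Computation between queries is free. ■

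Condition (iii) is a quantitative form of the compactness assumption of [8]. Our main result answers the question negatively.

**Theorem 1.2)** For all sufficiently large $n$,
$$N\big(n,2^{-n^{17}}\big)\ \ge\ n^{\log n/(9\log\log n)} .$$
The bound holds even if $F$ and $\varphi$ are $C^\infty$, and each $\varphi_\alpha(t)-t$ is bounded by $2^{-n}$ together with its first two derivatives.

**Corollary 1.3)** There is $c>0$ such that $N(n,\varepsilon)\ge p^{c\log p/\log\log p}$ whenever $p=\min\{n,L\}$ is large. In particular, $N(n,\varepsilon)$ is not bounded by a polynomial in $n$ and $L$.

The hard functions have nested narrow valleys, which $\varphi$ bends slightly. Each step taken to locate one valley forces the method to locate the next one again, so the costs multiply.

The main difficulty comes from separability. Whatever is learned about $\varphi_\alpha(t)$ applies to every point whose coordinate $\alpha$ equals $t$. A method can therefore try to measure $\varphi$ by arranging for its queries to share coordinates. Section 2 constructs subspaces on which this is impossible, even approximately. Sections 3 and 4 prove the theorem. In these three sections $n$ is sufficiently large.

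Section 5 shows that the exponent in (1.2) is correct up to a factor $O(\log\log n)$. Section 6 returns to capacity assignment.

## 2. A matrix with few coincidences.

Put
$$T=\lfloor n^{\log n}\rfloor,\qquad \tau=1+\lfloor\log T\rfloor,\qquad \Gamma=2^{n^{14}} .$$
We say that row $\alpha$ of a matrix $M$ *misses* $z\in R^k$ if $\big|\sum_{i\le k}M_{\alpha i}z_i\big|<|z|_\infty$.

**Lemma 2.1)** There is an $n\times n$ integer matrix $M$, with entries between $1$ and $2^{n^{12}}$, such that for every $k\le n$:

(i) any $k$ rows and the first $k$ columns form a nonsingular matrix;

(ii) if $u^1,\dots,u^m\in R^k$ with $m\le T$, and $E_1,\dots,E_n$ are matchings on $\{1,\dots,m\}$ such that row $\alpha$ misses $u^p-u^q$ for every $pq\in E_\alpha$, then
$$\sum_\alpha|E_\alpha|\le 8k\tau^2m .$$

Part (ii) is a real, approximate analogue of lossless expansion [7]. Exact coincidences of generic projections in the plane are studied in [11]. Here we need a bound that is linear in $k$, using entries with polynomially many digits. The proof uses random exponents, as in [12], and walks with distinct colors, as in [9]. It rests on two facts.

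**Fact 2.2)** There are integers $w_{\alpha i}\in[1,n^9]$, for $\alpha,i\le n$, with the following property. Take any list of $g\ge1$ pairs $(i,\rho)\in\{1,\dots,n\}\times R$. Then fewer than $2g$ rows $\alpha$ satisfy
$$|w_{\alpha i}+\rho-w_{\alpha i'}-\rho'|\le4$$
for some two listed pairs $(i,\rho),(i',\rho')$ with $i\ne i'$.

**Proof:** Choose the $w_{\alpha i}$ independently and uniformly in $\{1,\dots,R_0\}$, where $R_0=n^9$. We may assume $g\le n$. We may also assume that the $\rho$ are integers, if 4 is replaced by 5.

Translate the $\rho$, and shorten to $R_0+6$ every longer gap between consecutive values. This changes none of the inequalities, and leaves $0\le\rho<2nR_0$. So at most $(2n^2R_0)^g$ lists need to be considered.

For a fixed list, the rows qualify independently, each with probability at most $6n^2/R_0$. The failure probability is therefore at most
$$\sum_{g\ge1}(2n^2R_0)^g(6n^3/R_0)^{2g}=\sum_{g\ge1}(72/n)^g<1 .\qquad■$$

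Given reals $s_1,\dots,s_m$ and an index $p$, sort the $m$ distances $|s_{p'}-s_p|$ in increasing order. The *marks* of $p$ are the nonzero distances in positions $1,2,4,8,\dots$.

**Fact 2.3)** Let $B\ge2$ and $d=|s_p-s_q|>0$. If $p$ has no mark in $[d/B,Bd]$, then $q$ has a mark in $[d-d/B,\,d+d/B]$.

**Proof:** Let $a\ge1$ be the number of points at distance less than $d/B$ from $s_p$. The interval $(a,2a]$ contains a power of 2. By the hypothesis, fewer than $2a$ points are within $Bd$ of $s_p$.

Let $a'$ be the number of points at distance less than $d-d/B$ from $s_q$. They are within $Bd$ of $s_p$ and are not among the first $a$ points, so $a'<a$. Hence $(a',a'+a]$ contains a power of 2. All distances from $s_q$ in these positions lie in $[d-d/B,\,d+d/B]$. ■

**Proof of Lemma 2.1:** Let the $\pi_{\alpha i}$ be the first $n^2$ odd primes, and let $H=\prod\pi_{\alpha i}^2$. Let $B$ be the power of 2 in $(24n^2H,\,48n^2H]$. Then $\log B=O(n^2\log n)$. We first prove (ii) for the matrix
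$$M^o_{\alpha i}=\pi_{\alpha i}B^{w_{\alpha i}} .$$

Each index $p$ has at most $\tau$ marks in each of the $k$ coordinates. Take $pq\in E_\alpha$, and put $z=u^p-u^q$ and $G=\max_iM^o_{\alpha i}|z_i|$. Then $G\ge B|z|_\infty>0$, so
$$\Big|\sum_iM^o_{\alpha i}z_i\Big|<G/B .$$

Call $i$ *large* if $M^o_{\alpha i}|z_i|\ge G/B$. Since $B>n$, at least two indices are large. An endpoint of $pq$ *owns* a large index $i$ if, in coordinate $i$, it has a mark in $[|z_i|/B,\,B|z_i|]$. By (2.3), every large index has an owner.

*Case 1: an endpoint, say $p$, owns two large indices $i,i'$.* The corresponding marks $r,r'$ satisfy
$$|w_{\alpha i}+\log_Br-w_{\alpha i'}-\log_Br'|\le4 .$$
Apply (2.2) to the list of all marks of $p$. This case occurs for fewer than $2k\tau$ rows $\alpha$, and $p$ lies in at most one edge of each $E_\alpha$. So there are at most $2k\tau m$ such edges.

*Case 2: otherwise.* There are then exactly two large indices, $i$ owned only by $p$ and $i'$ owned only by $q$. By (2.3), $p$ has a mark $r$ and $q$ has a mark $r'$ that equal $|z_i|$ and $|z_{i'}|$ up to relative error $1/B$. The absolute values of the two large terms differ by at most $nG/B$, and the greater one is $G$. Hence
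$$\big|\ln(r/r')-\ln(M^o_{\alpha i'}/M^o_{\alpha i})\big|\le3n/B .\tag{1}$$

Regard the marks, labeled by index, coordinate and position, as vertices. Join the two marks above by an edge of color $\alpha$. This gives a multigraph with at most $k\tau m\le T^3$ vertices, in which the edges at any vertex have distinct colors.

Call a walk *rainbow* if its colors are distinct. We claim that two rainbow walks with the same start and the same end use the same set of colors. Suppose not. Summing (1) along both walks gives
$$|\ln(2^eA/A')|\le6n^2/B<1/(4H),$$
where $e$ is an integer and $A,A'$ are coprime divisors of $H$. They are not both 1, because the primes of a color used in only one walk cannot cancel. So $2^eA/A'$ is a fraction in $[1/2,2]$, different from 1, with denominator at most $2H$. Its logarithm has absolute value at least $1/(4H)$, a contradiction.

Suppose that some subgraph has minimum degree at least $2t$, where $t=3\tau$. From one of its vertices start at least $(2t)!/t!$ rainbow walks of length $t$. At most $t!$ of them use any given set of colors. By the claim, they have at least $\binom{2t}{t}\ge2^t>T^3$ different ends, which is impossible.

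So the vertices can be deleted one by one, each with degree below $6\tau$. Case 2 therefore has at most $6k\tau^2m$ edges. This proves (ii) for $M^o$.

Finally let $M=2n4^nM^o+E$, where $E$ has independent uniform entries in $\{1,\dots,4^n\}$. Each of the at most $2^n$ determinants in (i) is a nonzero polynomial in $E$ of degree at most $n$. It vanishes with probability at most $n4^{-n}$, so some choice of $E$ gives (i). If a row of $M$ misses $z$, then so does the same row of $M^o$. Thus (ii) is preserved. The entries have $O(n^{11}\log n)$ digits. ■

Fix $M$, and let $U_k$ be the span of its first $k$ columns, with $U_0=\{0\}$. The row sums of $M$ are at most $\Gamma$.

**Fact 2.4)** Let $J$ be a set of at most $k$ coordinates.

(i) Any values on $J$, bounded by $a$ in absolute value, extend to some $v\in U_k$ with $|v|_\infty\le\Gamma a$.

(ii) If $k<n$, some $v\in U_{k+1}$ vanishes on $J$ and satisfies $|v|_\infty\le\Gamma$ and $\operatorname{dist}(v,U_k)\ge1/\Gamma$.

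**Proof:** Enlarge $J$ to $k$ elements, prescribing zero on the new ones. Every minor of $M$ is an integer of absolute value at most $\Gamma/n$, so (i) follows from Cramer's rule.

For (ii), subtract from column $k+1$ the element of $U_k$ that agrees with it on $J$. The entries of the result are ratios of minors. Its squared distance to $U_k$ is a ratio of two Gram determinants. These are positive integers, and the denominator is at most $\Gamma^2$. ■

## 3. The hard problems.

Let $b=200\tau^2$, and let $K$ be the largest integer with $b^K\le n$. Put
$$k_0=0,\qquad k_j=b^j\ \ (1\le j\le K),\qquad Z=2^{n^{15}},\qquad\delta_j=Z^{-10^j}\ \ (0\le j\le K).$$
Then $K=(1/4+o(1))\log n/\log\log n$. For $j\ge1$ put $a_j=\delta_{j-1}^6$, so that $a_j\ge Z^4\delta_j$.

**The change of variables.** Fix a $C^\infty$ function $\omega\ge0$, supported in $[-1,1]$, whose integer translates sum to 1. For each *level* $j=1,\dots,K$ define
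$$e^j_\alpha(t)=a_j\sum_c\xi^j_{\alpha c}\,\omega(t/\delta_{j-1}-c).$$
The sum is over the integers $|c|\le1+1/\delta_{j-1}$, and the $\xi^j_{\alpha c}$ are independent standard Gaussian variables. Write $e^j(x)=(e^j_\alpha(x_\alpha))_{\alpha\le n}$, and put
$$\varphi^j(x)=x+e^1(x)+\dots+e^j(x),\qquad\varphi^0(x)=x,\qquad\varphi=\varphi^K .$$

Call $\xi$ *regular* if $|\xi^j_{\alpha c}|\le\delta_{j-1}^{-1/2}$ for all $j,\alpha,c$. This has probability $1-o(1)$. In that case $e^j_\alpha$ and its first two derivatives are $O(\delta_{j-1}^{7/2})$. Hence, for $0\le j\le K$,
$$\varphi_\alpha-\varphi^j_\alpha\ \text{ and its first two derivatives are bounded by }\ \delta_j^3 .\tag{2}$$

**The tests.** A point $x$ *passes the test* $(j,k)$ if $\operatorname{dist}(\varphi^j(x),U_k)\le2\delta_j$. We use an ordered list of at most $2n$ tests. Its first part is
$$(0,k_0),\ (1,k_1),\ \dots,\ (K,k_K).$$
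Its second part consists, for $j=K,K-1,\dots,1$ in this order, of
$$(j,k_j-1),\ (j,k_j-2),\ \dots,\ (j,k_{j-1}).$$
A point *reaches* a test if it passes all earlier ones. If the $l$-th test is $(j,k)$, put
$$q_l(x)=\operatorname{dist}(\varphi^j(x),U_k)^2+\delta_j^2\big(|x|^2/n-1\big),\qquad W_l=\delta_K^{3l}.$$
The function $q_l$ contains no information about the levels above $j$. Its second term makes it convex in the hidden variables nonetheless.

**The objective.** Let $\eta=\delta_K^{6n+3}$. Define $\operatorname{smax}(z)=\mathbf E\max_l(z_l+\eta\zeta_l)$, where the $\zeta_l$ are independent and have a fixed $C^\infty$ density supported in $[-1,1]$.

This standard smoothing is $C^\infty$, convex and nondecreasing. It is within $\eta$ of the maximum, and its second partial derivatives are $O(1/\eta)$. Arguments lying more than $2\eta$ below the maximum can locally be deleted. Put
$$f(x)=\eta\,\operatorname{smax}\big(0,\,W_1q_1(x),\,W_2q_2(x),\,\dots\big).$$

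**Lemma 3.1)** If $\xi$ is regular, then:

(i) $f\in\mathcal S_n$, with the additional properties stated in (1.2);

(ii) near any $x\in X$, $f$ is unchanged if the terms of the tests that $x$ does not reach are deleted;

(iii) every solution of (MP) with $\varepsilon=2^{-n^{17}}$ passes all tests.

**Proof:** We first show that $q_l$ is convex in $y=\varphi(x)$. Let $\chi=\varphi^{-1}$ and $\psi=\varphi^j\circ\chi$. Both act coordinatewise. By (2), $\chi_\alpha'=1+o(1)$, $\chi_\alpha''=o(1)$ and $|\psi_\alpha''|\le2\delta_j^3$.

Let $P$ be the orthogonal projection onto $U_k^\perp$. The Hessian of $|P\psi(y)|^2$ is a positive semidefinite matrix plus the diagonal matrix with entries $2(P\psi)_\alpha\psi_\alpha''$. These entries are at least $-8\sqrt n\,\delta_j^3$. The Hessian of $|\chi(y)|^2$ is at least the identity. Since $\delta_j^2/n>8\sqrt n\,\delta_j^3$, the function $q_l\circ\chi$ is convex. Hence $F=f\circ\chi$ is convex.

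The first two derivatives of $q_l$ are bounded by a polynomial in $n$, and $W_l\le\delta_K^3$. This gives $\|\nabla^2f\|\le1$.

Every $q_l$ is at most $4n$ on $X$. If $x$ fails the $l$-th test, then
$$W_lq_l(x)\ \ge\ 3\delta_K^{3l+2}\ >\ 4nW_{l+1}+3\eta .\tag{3}$$
This proves (ii). Also $q_1(0)<0$, so by (3) any $x$ with $f(x)\le f(0)$ passes the first test. That means $|x|\le2\delta_0$, which completes (i).

At $x=\chi(0)$ all the $q_l$ are negative, by (2). Thus $\min f\le\eta^2$. By (3), a point that fails a test has $f(x)>2\eta^2$. Finally
$$\log(1/\eta^2)=(12n+6)\,10^Kn^{15}\le n^{17},$$
because $10^K=n^{o(1)}$. This proves (iii). ■

## 4. Counting the queries.

Fix the random bits of a method. Count its output as a last query, and suppose that it makes at most $T$ queries in all.

We let the method learn more than the oracle would tell it. Say that $x$ *touches* $\xi^j_{\alpha c}$ if $|x_\alpha/\delta_{j-1}-c|\le1$. For each query $x$, go through the tests until the first failure. When $x$ reaches $(j,k)$, *disclose*, for every level $j'\le j$:

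(a) the vector $e^{j'}(x)$ modulo $U_k$;

(b) for each $\alpha$, the differences between the coefficients $\xi^{j'}_{\alpha c}$ that $x$ touches.

The data (b) determine $e^{j'}(x')-e^{j'}(x)$ for $x'$ near $x$. So the disclosures determine the outcome of the test, and the corresponding $q_l$ near $x$.

Answer the query using only the terms of the tests reached. This defines a run for every $\xi$. By (3.1)(ii), it is the true run when $\xi$ is regular.

**Fact 4.1)** A query discloses nothing about level $j$ unless it reaches $(j,k_j)$. From then on, its disclosures about level $j$ amount to (b) and to $e^j(x)$ modulo $U_k$, where $k$ is the least index for which it has reached $(j,k)$.

**Proof:** Every test $(j',k')$ with $j'>j$ comes after $(j,k_j)$ and has $k'\ge k_j$. ■

Each disclosure consists of linear functionals of $\xi$, chosen on the basis of earlier disclosures. So at each moment the conditional law of $\xi$ is the standard Gaussian law on the affine subspace consistent with the disclosed values.

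In particular, let $\Delta$ be a vector on which all the functionals disclosed so far vanish. If adding $\Delta$ to $\xi$ changes an affine function $Y$ by $\theta$, then $Y$ has conditional standard deviation at least $|\theta|/|\Delta|$.

Let $\nu_k$ be a unit vector of $U_{k+1}$ orthogonal to $U_k$. When a query $x$ reaches a test $(j,k)$ of the second part, consider
$$Y=\langle\varphi^j(x),\nu_k\rangle .$$
An *accident* occurs if $|Y|\le a_j/Z^2$ although, just before this test, $Y$ had conditional standard deviation at least $a_j/Z$. The probability of some accident during the run is at most $nT/Z=o(1)$.

Call a query *deep at level* $j\le K$ if it reaches $(j,k_j/2)$. Every query is deep at level $K+1$. For $1\le j\le K+1$, let $N_j$ be the largest size of a set of queries, deep at level $j$, whose pairwise $|\cdot|_\infty$ distances are at least $Z\delta_{j-1}$.

**Lemma 4.2)** Suppose that $\xi$ is regular and that there is no accident. If $1\le j\le K$ and $N_j\ge1$, then $N_{j+1}\ge k_jN_j/8$.

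**Proof:** Put $h=k_j/2$. Distances between queries are measured in $|\cdot|_\infty$.

*Step 1: clustering.* We examine the completed run in rounds $t=0,1,\dots$, at the scales $d_t=2\Gamma^{2t}\delta_{j-1}$. In round $t$ some queries are *live*, and they are partitioned into *clusters* of diameter at most $d_t$. In round 0 the live queries are those that reach $(j,k_j)$, and each is its own cluster.

For each coordinate $\alpha$, sort the live queries by $x_\alpha$, and cut the list at every gap longer than $d_t$. Call the pieces *$\alpha$-blocks*. Each cluster lies in one $\alpha$-block. Within an $\alpha$-block, $x_\alpha$ varies by at most $Td_t$.

A coordinate $\alpha$ is *shared* for a cluster if its $\alpha$-block contains another cluster. A cluster is

- *isolated* if its distance to every other cluster exceeds $10T\Gamma d_t$;
- *free* if it is isolated and has at most $h$ shared coordinates;
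- *deep* if it contains a query that is deep at level $j$.

Let $m$ be the number of clusters. We claim that fewer than $m/4$ of them are isolated but not free.

Choose one query $x^p$ in each cluster. It passed $(j-1,k_{j-1})$. So $\varphi^{j-1}(x^p)$ is within $d_t$ of $Mu^p$, for some $u^p$ supported on the first $k_{j-1}$ coordinates.

Suppose that clusters $p$ and $q$ lie in the same $\alpha$-block, and that one of them is isolated. The derivatives of the $\varphi^{j-1}_\alpha$ lie in $[1/2,2]$, so
$$|(Mu^p-Mu^q)_\alpha|\le4Td_t,\qquad|u^p-u^q|_\infty\ge(5T\Gamma-2)d_t/\Gamma>4Td_t .$$
Thus row $\alpha$ misses $u^p-u^q$.

Consider an $\alpha$-block with at least two clusters, $c$ of them isolated. It contains at least $c/3$ disjoint pairs of clusters, each with an isolated member. These pairs, over all $\alpha$-blocks, form a matching $E_\alpha$. By (2.1), the isolated clusters have at most $24k_{j-1}\tau^2m$ shared coordinates in total. Since $h\ge100\tau^2k_{j-1}$, the claim follows.

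So at least one of the following rules applies. Use the first that does.

(A) If at least $m/4$ clusters are free and deep, stop.

(B) If at least $m/4$ clusters are free and not deep, discard these clusters. Their queries cease to be live.

(C) If at least $m/4$ clusters are not isolated, link clusters at distance at most $10T\Gamma d_t$, and merge each connected component. The new diameters are at most $11T^2\Gamma d_t\le d_{t+1}$.

Rules (B) and (C) multiply the number of clusters by at most $7/8$, and never discard a deep query. So the process stops, by rule (A), in a round $t\le6\tau$. There $d_t<Z\delta_{j-1}$, and therefore $m\ge N_j$. We obtain at least $N_j/4$ free and deep clusters.

*Step 2: an undisclosed direction.* Fix one of these clusters, $C$, and an index $k$ with $h\le k<k_j$. Since $C$ is deep, it has a first query $x^{C,k}$ that reaches $(j,k)$. We show that at that moment $Y$ has conditional standard deviation at least $a_j/Z$.

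By (2.4)(ii), choose $v\in U_{k+1}$ that vanishes on the shared coordinates of $C$, with $|v|_\infty\le\Gamma$ and $|\langle v,\nu_k\rangle|\ge1/\Gamma$.

We assign numbers to blocks, going backwards through the rounds. The *vector* of a live query is the list of the numbers of its $n$ blocks. In the last round, give $v_\alpha$ to the $\alpha$-block of $C$, and 0 to all other blocks. The queries of $C$ have vector $v$, and all other live queries have vector 0.

Suppose that round $t+1$ has been treated. In an $\alpha$-block of round $t$, the queries that remain live differ in coordinate $\alpha$ by at most $Td_t\le d_{t+1}$. So they lie in a single $\alpha$-block of round $t+1$. If there are such queries, let the block inherit that number. This preserves their vectors, and it treats all blocks when rule (C) was used.

When rule (B) was used, give 0 to each remaining block that contains two or more clusters. A discarded cluster now has numbers exactly in its shared coordinates, of which there are at most $h$. Its other blocks contain no other cluster. Fill them, by (2.4)(i), so that its vector belongs to $U_h$. The largest absolute value grows by a factor of at most $\Gamma$.

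In round 0, two live queries that touch the same $\xi^j_{\alpha c}$ lie in the same $\alpha$-block, because $d_0=2\delta_{j-1}$. Let $\Delta^j_{\alpha c}$ be the number of that block. Set to zero the entries touched by no live query, and all entries at other levels. Then
$$|\Delta|\le\sqrt{3nT}\;\Gamma^{6\tau+1}\le Z/\Gamma .$$

For each query $x$ that reaches $(j,k_j)$, adding $\Delta$ to $\xi$ leaves the differences (b) unchanged. It changes $e^j(x)$ by $a_j$ times the vector of $x$. By (4.1), this change is invisible up to the moment in question:

- A discarded query has its vector in $U_h$, and never reaches $(j,h)$.
- A query of $C$ has vector $v\in U_{k+1}$, and no disclosure for $(j,k)$ has yet been made in $C$.
- Every other such query has vector 0.

On the other hand, $Y$ changes by $a_j\langle v,\nu_k\rangle$, whose absolute value is at least $a_j/\Gamma$. This gives the required standard deviation. Although $\Delta$ was built from the whole run, it serves only to bound a quantity determined by the earlier disclosures.

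*Step 3: separation.* Since there is no accident,
$$\operatorname{dist}(\varphi^j(x^{C,k}),U_k)\ge|Y|>a_j/Z^2\ge Z^2\delta_j .$$
If $h\le k'<k$, then $x^{C,k'}$ passed $(j,k'+1)$. So $\varphi^j(x^{C,k'})$ is within $2\delta_j$ of $U_{k'+1}\subset U_k$. It follows that
$$|x^{C,k}-x^{C,k'}|_\infty\ge(Z^2-2)\delta_j/(2\sqrt n)\ge Z\delta_j .$$

Queries in different free clusters are at distance greater than $d_0\ge Z\delta_j$. All the $x^{C,k}$ are deep at level $j+1$, by the order of the tests. There are at least $(N_j/4)(k_j/2)$ of them. ■

**Proof of Theorem 1.2:** With probability $1-o(1)$, $\xi$ is regular and there is no accident. If the method then solves (MP), its last query passes all tests, by (3.1)(iii). So $N_1\ge1$. By (4.2), the number of queries is at least
$$N_{K+1}\ \ge\ 8^{-K}b^{K(K+1)/2}\ \ge\ (\sqrt n/8)^K\ =\ n^{(1/8-o(1))\log n/\log\log n}.$$

Hence a method with fewer queries than stated in the theorem succeeds with probability $o(1)$, uniformly in its random bits. By averaging, there is a regular $\xi$ on which the randomized method succeeds with probability $o(1)$. ■

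**Proof of Corollary 1.3:** Use the hard functions in dimension $n'=\min\{n,\lfloor L^{1/17}\rfloor\}$, and add $\frac14\sum_{\alpha>n'}x_\alpha^2$. The sum belongs to $\mathcal S_n$, since the hard functions have $f(0)-\min f=o(1)$ and level sets of radius $o(1)$. The added term reveals nothing. ■

## 5. A method with nested cuts.

This section serves to show that little is lost in (1.2). Let $f\in\mathcal S_n$ and $L\ge2$. The convexity of $F$ and Taylor's formula for the $\varphi_\alpha$ give, for $u,y\in X$,
$$f(u)\ge f(y)+\langle\nabla f(y),u-y\rangle-|\nabla f(y)|\,|u-y|^2 .\tag{4}$$

Let $\mathcal B(x,r)$ denote the closed ball, and let $\nu=\nabla f/|\nabla f|$. Put
$$J=\lceil\log L\rceil,\qquad\sigma=8^{-J}/2,\qquad R_k=\frac{\sigma}{16}\,2^{-2^k},\qquad s_k=8^k\sigma R_k\qquad(0\le k\le J).$$
We define procedures $P_k(x)$, each of which returns a point $y$ with
$$|y-x|\le R_k,\qquad\langle\nu(y),x-y\rangle\ge s_k .\tag{5}$$
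As in [1], a cut uses the gradient at a displaced point.

**Method 5.1)** Start at $x=0$ and repeat $x\leftarrow P_0(x)$. If a point with $|\nabla f|\le4R_J$ is ever met, stop and output it.

(i) $P_J(x)$ returns $y=x-R_J\nu(x)$, after querying both points.

(ii) For $k<J$, $P_k(x)$ starts with the body $\mathcal B(x,R_k-R_{k+1})$. It computes $y=P_{k+1}(z)$ at the centroid $z$ of the body. If (5) holds, it returns $y$. Otherwise it intersects the body with $\{w\mid\langle\nu(y),w-z\rangle\le0\}$ and repeats. ■

**Theorem 5.2)** For $f\in\mathcal S_n$ and $L\ge2$, method (5.1) reaches a solution of (MP) within $(nL)^{O(\log L)}$ gradient queries.

**Proof:** In (i), the gradient changes by at most $R_J<|\nabla f(x)|/4$. So $\langle\nu(y),\nu(x)\rangle\ge1/2$, and (5) holds.

In (ii), let $u$ minimize $f$ on $\mathcal B(x,R_k)$, a ball that contains every computed $y$. Put $\lambda=2R_{k+1}/R_k\le1$ and $c=(1-\lambda)u+\lambda x$. By (4),
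$$\langle\nu(y),u-y\rangle\le4R_k^2\le s_{k+1}/4 .$$
If $y$ is not returned, it follows that
$$\langle\nu(y),c-z\rangle\le s_{k+1}/4+\lambda s_k-s_{k+1}=-s_{k+1}/2 .$$

So the ball $\mathcal B(c,s_{k+1}/2)$, which lies in the initial body, is never cut. A half-space through the centroid retains at most a fraction $1-1/e$ of the volume [6]. Hence $P_k$ makes $O(n\log(R_k/s_{k+1}))=O(nL)$ calls to $P_{k+1}$.

For $y=P_0(x)$, (4) and (5) give $f(x)-f(y)\ge s_0|\nabla f(y)|/2$. So the iterates stay in the initial level set, and all queries lie in the unit ball. By (4) again, $f(y)-\min f\le2|\nabla f(y)|$. Each iteration therefore divides the gap by at least $1+s_0/4$. The initial gap is at most 1, and $1/s_0=L^{O(1)}$, so $L^{O(1)}$ iterations suffice.

If the method stops earlier, (4) bounds the gap of its output by $24R_J\le\varepsilon$. ■

For $L=n^{17}$ the bound is $n^{O(\log n)}$.

## 6. An illustrative example.

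By (1.2), coordinatewise hidden convexity alone cannot make a linearization method polynomial. The usual model of capacity assignment has a further property that does make the method of [8] fast.

Let channel $i$ need capacity $c_i=\gamma_i(t_i)>0$ to achieve delay $t_i$. Let the admissible delay vectors form a convex set. Let the cost be $D(c)=\sum_i\ell_ic_i^{\beta_i}$, with $\ell_i>0$ and $0<\beta\le\beta_i\le1$, and let $D^*$ be its infimum over the admissible capacities. The method of [8] takes for $c^{k+1}$ an admissible minimizer of the linearization of $D$ at $c^k$. We assume that these minimizers exist.

**Fact 6.1)** If each $\ln\gamma_i$ is convex, then from any admissible start
$$D(c^{k+1})-D^*\le(1-\beta)\big(D(c^k)-D^*\big).$$

**Proof:** Let $c^k=\gamma(t)$, let $s$ be admissible, and put $\rho_i=\gamma_i(s_i)/c_i^k$. At the admissible delays $(1-\beta)t+\beta s$, the capacities are at most $c^k_i\rho_i^\beta$. The linearization of $D$ lies above $D$, and $(\rho^p-1)/p$ is nondecreasing in $p>0$. Hence
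$$D(c^{k+1})\le\sum_i\ell_i(c_i^k)^{\beta_i}\big[1+\beta_i(\rho_i^\beta-1)\big]\le\sum_i\ell_i(c_i^k)^{\beta_i}\big[1+\beta(\rho_i^{\beta_i}-1)\big].$$
The last sum equals $(1-\beta)D(c^k)+\beta D(\gamma(s))$. Take the infimum over $s$. ■

For $M/M/1$ delays with flows $\bar f_i>0$ we have $\gamma_i(t)=\bar f_i(1+1/t)$, whose logarithm is convex. So one cut per iteration gives linear convergence, at a rate independent of the number of channels.

## 7. Conclusions.

The polynomial oracle complexity of convex minimization does not survive an unknown change of scale on each axis, even one exponentially close to the identity. For the class $\mathcal S_n$ and $n^{17}$ correct digits, the complexity lies between $n^{\Omega(\log n/\log\log n)}$ and $n^{O(\log n)}$. The lower bound holds however many cuts are retained.

The lower bound has three restrictions. It concerns high accuracy. It uses the fact that both $F$ and $\varphi$ are unknown. The hard functions are smooth, but they are neither analytic nor concave.

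We do not know whether the factor $\log\log n$ can be removed. Nor do we know whether concavity of the cost in the original variables, as in [8], restores a polynomial bound in general.
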